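# Sharp recovery thresholds for greedy superpixel merging with squared 2-Wasserstein distances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large superpixels must be for the greedy merging algorithm of Huang, Alpers, Chen and Lei to segment a noisy two-phase image exactly. We consider binary images with a straight interface and independent pixel flips of probability $q<1/2$. The initial partition is a fixed hexagonal arrangement of $m$ superpixels, each containing $s\sim c\ln m$ pixels. For every $q$ and all tie-breaking rules, we prove that exact recovery has a sharp threshold at $c=1/C(q)$, where $C(q)=-\ln(2\sqrt{q(1-q)})$ is the Chernoff information. This is also the size needed to label every superpixel correctly by its own majority color. We further determine the threshold of the same algorithm without its heterogeneity terms, which is smaller by a factor between $16/9$ and $2$. In this model, therefore, the regularization provably impairs recovery.

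## 1. Introduction

Region merging segments an image by repeatedly joining adjacent regions of similar appearance. When it starts from superpixels, their size controls a trade-off. Small superpixels resolve fine structures, whereas large ones have reliable color histograms. It is thus natural to ask how small the superpixels can be before noise defeats a given merging rule.

Huang, Alpers, Chen and Lei [7] recently introduced the *SP model*. Its merge cost is the squared 2-Wasserstein distance between two regions, reduced by the distances recorded when these regions were formed. They prove that the associated greedy algorithm recovers two connected classes if all superpixel histograms lie within distance $r$ of their class references and the references are more than $(2+2\sqrt3)r$ apart [7, Theorem C.1]. To our knowledge, this is the only recovery guarantee for the algorithm, and no necessary condition is known.

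Related questions have been studied for other methods. Felzenszwalb and Huttenlocher [5] use a merging predicate that also depends on earlier merges. Nock and Nielsen [8] give statistical guarantees for merging in a precomputed order, and Zheng [10] proves consistency of single-linkage texture segmentation. Sharp thresholds governed by Chernoff-type divergences are familiar from community detection [1], including models with spatial structure [6].

In contrast to these works, we seek the exact threshold of a given heuristic whose merge order depends on evolving histograms and on its own history. The heterogeneity terms influence this threshold in two ways. A large region that has just absorbed an outlying superpixel receives a large discount on its next merge, so that two such regions may merge with each other prematurely. A region that has just absorbed an ordinary superpixel loses its discount and may stall while the other class continues to grow. We show that the first effect determines the threshold and that the second never becomes strong enough to change it.

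The main contributions, all for the noisy two-phase model of Section 3, are the following.

- We prove that the greedy SP algorithm fails with high probability if $c<1/C(q)$. No recovery theorem for it can extend below this value.
- We prove that it succeeds with high probability if $c>1/C(q)$. The hypothesis of [7, Theorem C.1] requires superpixels more than seven times as large.
- We determine the threshold of the unregularized algorithm and show that the heterogeneity terms increase the required superpixel size by a factor between $16/9$ and $2$.

Section 2 fixes the notation, and Section 3 describes the image model. Section 4 presents the thresholds, and Section 5 concludes the paper. The proofs of the two theorems are given in the appendices.

## 2. Notation and mathematical background

### 2.1. Histograms and merge costs

We use two bins, located at $0$ (black) and $1$ (white). If $p_R$ denotes the fraction of white pixels in a region $R$, the squared 2-Wasserstein distance between two regions is $\operatorname{d}^2(R,S)=|p_R-p_S|$; see [7, Lemma A.1].

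Each region carries a heterogeneity $h_R$, which is zero for the initial superpixels. The *greedy SP algorithm* [7, Section 4] merges an adjacent pair minimizing the current value of
$$\kappa(R,S)=|p_R-p_S|-h_R-h_S,$$
sets $h_{R\cup S}=|p_R-p_S|$, and repeats. We stop it at two regions. The *memoryless algorithm* is the same procedure with all heterogeneities kept at zero.

### 2.2. Binomial deviations

Fix $q\in(0,1/2)$, write $D=1-2q$, and define
$$K(x)=(q+x)\ln\frac{q+x}{q}+(1-q-x)\ln\frac{1-q-x}{1-q},\qquad -q\le x\le 1-q .$$
Then $K(D/2)=C(q)$. We have $K(0)=K'(0)=0$ and $K''(x)=1/((q+x)(1-q-x))$. Hence $K$ is convex and
$$K(x)\ge K(|x|)\ge 2x^2. \tag{1}$$
Since $K(x)=x^2\int_0^1(1-u)K''(ux)\,du$ and $K''$ decreases on $[0,D/2]$,
$$K(x)/x^2\ \text{ is nonincreasing on }(0,D/2]. \tag{2}$$
If $X$ is binomial with parameters $s$ and $q$, every attainable value $x$ of $X/s-q$ satisfies [3, Theorem 11.1.4]
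$$\frac{e^{-sK(x)}}{s+1}\le \mathbb P(X/s-q=x)\le e^{-sK(x)}. \tag{3}$$

## 3. Noisy two-phase model

Let $L$ be even and $m=L^2$. The superpixels, called *cells* for short, are indexed by $V=\{1,\dots,L\}^2$. Two cells are adjacent if their indices differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. This is the adjacency graph of a hexagonal or brick-wall tiling. The tiling is fixed in advance, and each cell contains $s$ pixels, where $s/\ln m\to c\in(0,\infty)$.

The two *classes* $V_A$ and $V_B$ consist of the first and the last $L/2$ rows. Pixels are white independently, with probability $q$ in $V_A$ and $1-q$ in $V_B$. For a set $R$ of cells within one class, define its *deviation* by
$$z_R=p_R-q\quad(R\subseteq V_A),\qquad z_R=1-q-p_R\quad(R\subseteq V_B).$$
The cell deviations $z_i$ are independent with the law in (3), and $z_R$ is their average over $R$. The merge cost becomes
$$\kappa(R,S)=\begin{cases}|z_R-z_S|-h_R-h_S&\text{within a class},\\ |D-z_R-z_S|-h_R-h_S&\text{across the classes}.\end{cases} \tag{4}$$

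An execution is *correct* if it returns $\{V_A,V_B\}$, or equivalently, if it never merges across the classes. "With high probability" means with probability tending to one as $m\to\infty$, with $q$ and $c$ fixed.

## 4. Recovery thresholds

### 4.1. Greedy SP algorithm

**Theorem 4.1.** *In the model of Section 3, let $c^*=1/C(q)$. With high probability, the greedy SP algorithm is*

1. *incorrect for every choice of tie-breaking if $c<c^*$;*
2. *correct for every choice of tie-breaking if $c>c^*$.*

The two parts are proved in Appendices B and C.

By (3), $c^*$ is also the threshold for all $m$ cells to have the majority color of their class. At this scale, the algorithm thus gains nothing from adjacency. The obstruction consists of two atypical cells, one in each class, which may lie far from the interface and from each other.

### 4.2. Memoryless algorithm

**Theorem 4.2.** *In the model of Section 3, the assertions of Theorem 4.1 hold for the memoryless algorithm with $c^*$ replaced by*
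$$c_0=\max\Big\{\frac1{2K(D/2)},\ \frac1{4K(D/3)}\Big\}.$$
*Moreover, $16/9\le c^*/c_0\le2$.*

The proof is given in Appendix D.

In particular, for $c_0<c<c^*$, with high probability the regularized algorithm fails on an image that the memoryless algorithm segments exactly. For $q=0.05$, we have $c^*=2c_0\approx1.204$. The ratio tends to $16/9$ as $q\to1/2$.

### 4.3. Comparison with histogram separation

Let $\theta=9+4\sqrt3$ and $c<\theta c^*/2\approx7.96\,c^*$. We claim that, with high probability, no two-bin references $v_A^*,v_B^*$ and radius $r$ satisfy the hypothesis of [7, Theorem C.1] for these classes.

By convexity, $cK(D/\theta)<1$, so we may choose $y\in(D/\theta,D/2)$ with $cK(y)<1$. By Lemma A.1 below, each class contains cells with deviations $o(1)$ and $y+o(1)$. For two bins, $\operatorname{d}^2$ is itself a metric. Hence
$$2r^2\ge y-o(1),\qquad \operatorname{d}^2(v_A^*,v_B^*)\le D-2y+2r^2+o(1).$$
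The requirement $\operatorname{d}^2(v_A^*,v_B^*)>(16+8\sqrt3)r^2$ would give $D\ge\theta y-o(1)$, a contradiction.

## 5. Conclusion

In the model considered here, the recovery guarantee for the greedy SP algorithm can be improved to the Chernoff threshold and no further. Smaller superpixels require a different merging rule, and deleting the heterogeneity terms already suffices to reduce the size by a factor of at least $16/9$.

Our results concern exact recovery, two bins and a fixed tiling. They do not cover data-dependent superpixels or intensity inhomogeneity. The proof of Proposition C.1 uses that interior cells have six neighbors, and we have not determined the threshold for the four-neighbor grid.

## Appendix A. Structure of the merging process

Set
$$J=cK,\qquad \delta=(\ln m)^{-1/10},\qquad M=\lceil 1/(c\delta^2)\rceil,\qquad \rho=\lceil\ln m\rceil .$$
Distances and diameters refer to the maximum norm on $V$. Each class is a rectangle of indices, with four sides and four corners. Cells on these sides are *border cells*; they include all cells at the interface.

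A cell or region $R$ within one class is *calm* if $|z_R|\le\delta$, and *wild* otherwise. A *small set* is a connected set of at most $2(M+1)^2$ cells. By convexity and (1),
$$\sum_{i\in R}J(z_i)\ge|R|\,J(|z_R|). \tag{5}$$

A *probe* with values $y_1$, or $y_1,y_2$, in $(0,1-q)$ is a cell, or a pair of adjacent cells, with the following properties. Its deviations are within $1/s$ of these values, and all other cells within distance $\rho$ of it are calm. It is *interior* if its distance from all border cells exceeds $\rho$.

**Lemma A.1.** *The following hold with high probability, for any fixed finite collection of numbers $u$ and probe values.*

1. *Every connected union of disjoint wild regions has at most $M$ cells.*
2. *At most $m^{1-u+o(1)}$ small sets $U$ satisfy $\sum_{i\in U}J(z_i)\ge u$, and at most $m^{1/2-u+o(1)}$ of them contain a border cell. The sum is at most $1+o(1)$ for every small set, and at most $1/2+o(1)$ for every small set containing a border cell.*
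3. *All cells within distance $\rho$ of a corner of a class are calm.*
4. *If $u=\sum_kJ(y_k)<1$, each class contains at least $m^{1-u-o(1)}$ disjoint interior probes with values $y_k$. If $u<1/2$, there is such a probe at the interface, consisting of one cell of $V_A$ adjacent to $V_B$, or of one cell from each class, respectively.*

*Proof.* At most $(6e)^k$ connected sets of $k$ cells contain a given cell [2, Lemma 2.1]. By (3), a given set $U$ of $k$ cells satisfies $\sum_{i\in U}J(z_i)\ge u$ with probability at most $(s+1)^ke^{-su/c}$.

For a union as in (i), the sum is at least $2c\delta^2k$ by (1) and (5). Since $s\delta^2$ has order $(\ln m)^{4/5}$, the probability that (i) fails is at most
$$m\sum_{k>M}\big(6e(s+1)e^{-2s\delta^2}\big)^k\le 2m\,e^{-3s\delta^2M/2}=o(1).$$

Part (ii) follows from Markov's inequality, because $(6e(s+1))^{2(M+1)^2}=m^{o(1)}$ and there are $O(\sqrt m)$ border cells. A given cell is wild with probability at most $(s+1)e^{-2s\delta^2}=o(\rho^{-2})$, which proves (iii).

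For (iv), choose $m^{1-o(1)}$ disjoint windows of side $4\rho$ in each class, or $m^{1/2-o(1)}$ along the interface. By (3) and the preceding estimate, each has the required probe at its center with probability at least $m^{-u-o(1)}$, independently. Chebyshev's inequality completes the proof. ∎

From now on we assume these properties and take $m$ large. All remaining arguments are deterministic, and their error terms are uniform over tie-breaking. A wild region has at most $M$ cells and contains a wild cell. Consequently:

> **(F)** A region that comes within distance $3M$ of a corner is calm. So is a region that comes within distance $3M$ of a probe and is disjoint from it.

A *run* on a class $H$ is an execution of the algorithm on $H$ alone, continued until one region remains. Until the first merge across the classes, the merges made in $H$ by the full algorithm form an initial part of a run. In a state of a run with at least two regions, $\mu$ denotes the minimum merge cost. For the rest of this appendix, all regions and neighbors lie in $H$.

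A region $\Gamma$ is a *sea* if all components of $H\setminus\Gamma$ have diameter at most $M$. These components are its *pockets*. A sea has diameter greater than $M$, so it is calm and unique. It remains a sea as it absorbs other regions.

Define the *key* of a region by $g_R=|z_R|-h_R$. For a neighbor $R$ of the sea,
$$|\kappa(\Gamma,R)-(g_R-h_\Gamma)|\le\delta, \tag{6}$$
and absorbing $R$ sets $h_\Gamma$ to within $\delta$ of $|z_R|$. Thus the sea absorbs its neighbors approximately in order of their keys, as in invasion percolation [9]. A state is *clear to $t$* if it has a sea all of whose neighbors have key at least $t$.

**Lemma A.2.**

1. *A region all of whose neighbors are wild is a sea or has diameter at most $M$.*
2. *If $\mu>2\delta$, there is a sea, and its neighbors $R$ satisfy $|z_R|\ge\mu-\delta>\delta$. If, in addition, the state is not clear to $t$, then $\mu\le t+\delta-h_\Gamma$.*

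*Proof.* (i) Let $R$ be such a region and $P$ a component of $H\setminus R$. Write $\partial P$ for the set of cells of $P$ adjacent to $R$. Both $P$ and $H\setminus P$ are connected, so the edges between them form a cycle in the planar dual [4, Section 4.6]. Since all bounded faces are triangles, these edges can be ordered so that consecutive ones share a triangle. Hence $\partial P$ is connected.

The regions meeting $\partial P$ are wild, so $|\partial P|\le M$ by Lemma A.1(i). Let $Q$ be the bounding rectangle of $\partial P$. The set $H\setminus Q$ is connected and contains no edge leaving $P$. It therefore lies in $P$ or in $H\setminus P$, which gives $R\subseteq Q$ or $P\subseteq Q$. If $R$ has diameter greater than $M$, the second case holds for every $P$.

(ii) The region containing a given corner is calm by (F). Since $\mu>2\delta$, its neighbors are wild. By (F) again, its diameter exceeds $M$, so it is a sea. The inequalities follow from (6). ∎

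**Lemma A.3.** *Let $T$ be an interior probe, no cell of which has yet been merged with a cell outside $T$.*

1. *If $\mu>2\delta$, the sea is the only region outside $T$ adjacent to $T$.*
2. *If the next merge joins a singleton of $T$ with value $y$ to a region outside $T$, that region is the sea, and the current state is clear to $y-3\delta$.*

*Proof.* Let $R$ be a region outside $T$ and adjacent to it. It is calm by (F). If its diameter is at most $M$, it has at least three adjacent cells. One of them lies outside $T$ and belongs to a calm region by (F). Thus, by Lemma A.2(i), $R$ is the sea whenever all its neighbors are wild.

In (i), they are wild because $\mu>2\delta$. In (ii), minimality of the merge gives, for every neighbor $R'$ of $R$,
$$|z_R-z_{R'}|-h_{R'}\ge y-1/s-\delta .$$
Hence $g_{R'}\ge y-3\delta$, and in particular $R'$ is wild. ∎

The *rim* $\partial P$ of a pocket consists of its cells adjacent to the sea. We call $P$ *simple* if $P=\partial P$ and $|P|\le5$.

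Suppose that all neighbors of the sea are wild. By (F), each pocket stays away from the corners and meets at most one side of $H$. If $P\ne\partial P$, start at a cell of $P\setminus\partial P$ and follow the six lattice directions until just before leaving $P$. The rays end at distinct rim cells, except that two of them may leave $H$ if $P$ meets a side. Therefore
$$P\text{ not simple}\ \Longrightarrow\ |\partial P|\ge6,\ \text{ or }\ |\partial P|\ge4\text{ and }P\text{ contains a border cell}. \tag{7}$$

**Lemma A.4.** *Fix $t\in(0,1-q)$ and consider a state that is clear to $t$.*

1. *If $J(t)\le1/4$, its nonsimple pockets contain at most $m^{1-6J(t)+o(1)}$ cells in total. If $J(t)>1/6$, all its pockets are simple.*
2. *In this state and all later ones, every region contained in one of its simple pockets satisfies $|z_R|\ge t$.*

*In particular, if $J(t)>1/6$, then $h_\Gamma\ge t-\delta$ from the next absorption by the sea onward.*

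*Proof.* (i) Pockets are small sets, and (5) gives $\sum_{i\in P}J(z_i)\ge|\partial P|J(t)$. Apply (7) and Lemma A.1(ii), noting that $1/2-4J(t)\le1-6J(t)$ for $J(t)\le1/4$. If $J(t)>1/6$, both exponents are negative.

(ii) The assertion holds initially and is preserved by merging regions whose deviations have the same sign. Consider a first merge of regions $R,S$ of opposite signs in a simple pocket. One of them, say $S$, has at most two cells.

If $S$ was present in the clear state, then $g_S\ge t$. Otherwise it was formed from two singletons of the same sign, with absolute deviations $t\le x\le x'$. That merge cost $h_S=x'-x$. This is at most $x+\delta$, since the sea could have absorbed the first singleton instead. Hence $g_S=x-h_S/2\ge(t-\delta)/2$.

In both cases $g_S>\delta$. Since $R$ is adjacent to the sea,
$$\kappa(R,S)=g_R+g_S>g_R+\delta\ge\kappa(\Gamma,R),$$
which contradicts minimality. ∎

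## Appendix B. Failure below the threshold

*Proof of Theorem 4.1(i).* The assumption means that $J(D/2)<1$. Suppose that some execution is correct.

First let $J(D/2)\ge1/4$. Choose $D/2<t<y<1-q$ with $J(y)<1$, and take a one-cell interior probe with value $y$ in each class. By Lemma A.3(ii), each probe is absorbed by the sea of its class, from a state that is clear to $t$. By symmetry, assume that this happens first in $V_B$. Since $J(t)>1/6$, Lemma A.4 shows that $h_{\Gamma_B}\ge t-\delta$ from then on.

Now consider the step at which $\Gamma_A$ absorbs its probe. It costs at least $y-2\delta-h_{\Gamma_A}$. The two seas contain the corners of their classes and are therefore adjacent. By (4),
$$\kappa(\Gamma_A,\Gamma_B)\le D-t+3\delta-h_{\Gamma_A}.$$
This is strictly smaller, because $D-t<t<y$. We have reached a contradiction.

Next let $J(D/2)<1/4$. There are $L=m^{1/2}$ disjoint adjacent pairs of cells across the interface. By (3), both cells of a given pair have exactly $\lfloor s/2\rfloor$ white pixels with probability $m^{-2J(D/2)-o(1)}$. With high probability such a pair exists.

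As long as only merges of cost zero have occurred, all heterogeneities vanish and all costs are nonnegative. The regions containing these two cells can then be merged at cost zero. By induction, a correct execution makes only merges of cost zero, so all cells of $V_A$ have the same histogram. This is impossible, since $V_A$ contains a probe with value $D/2$ as well as calm cells. ∎

## Appendix C. Exact recovery above the threshold

Assume that $J(D/2)>1$, and define $a\in(0,D/2)$ by $J(a)=1$. Lemma A.1(ii) gives $|z_i|\le a+o(1)$ for all cells. By (1) and (2), we then have $J(z_i)\ge(1-o(1))z_i^2/a^2$. Thus, for disjoint regions $R_k$ in a small set containing a border cell,
$$\sum_k|R_k|\,z_{R_k}^2\le a^2/2+o(1). \tag{8}$$

The main step is to show that a run never stalls at a high cost. The sea loses its heterogeneity when it absorbs a calm cell enclosed by outliers. Away from the border, such an enclosure requires six outliers. We show that a more frequent configuration of two outliers allows the sea to regain its heterogeneity cheaply.

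**Proposition C.1.** *Every merge in every run has cost at most $0.29a$.*

*Proof.* Define $b>0$ by $J(b)=1/6$. By (2), $b\le a/\sqrt6$. Put $\eta=b/200$ and $t_j=j\eta$. We prove the bound $138\eta=0.69b<0.29a$.

We say that the run has *passed* $t$ if the current state or an earlier one is clear to $t$. *Phase $j$* consists of the states that have passed $t_j$ but not $t_{j+1}$. Before $t_{136}$ is passed, every merge costs at most $136\eta+\delta$ by Lemma A.2(ii).

*Phases $136\le j\le201$.* Set
$$y_j=(j+2)\eta,\qquad w_j=\Big(137+\frac{j-135}{100}\Big)\eta .$$
Then $137\eta<w_j<138\eta$ and $y_j+w_j<a$. By (2),
$$J(y_j)+J(y_j+w_j)\le\frac{138^2+276^2}{136^2}\,J(t_j)<5.2\,J(t_j).$$
Also $J(t_j)\le(201/200)^2/6$, so $5.2\,J(t_j)<1$. Lemma A.1(iv) provides a family $\mathcal T_j$ of at least $m^{1-5.2J(t_j)}$ disjoint interior probes with values $y_j$ and $y_j+w_j$.

We show by induction on $j$ that merges in phase $j$ cost at most $w_j+2/s$. Call a probe in $\mathcal T_j$ *unused* while it consists of two singleton regions. Merging these singletons costs $w_j$, up to an error of $2/s$. It therefore suffices to show that an unused probe remains throughout phase $j$.

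By Lemma A.3(ii), no singleton of such a probe is merged with an outside region before $t_{j+1}$ is passed. By induction, all merges before phase $j$ cost less than $w_j-2/s$. Hence all probes in $\mathcal T_j$ are unused when the phase begins. During the phase, a probe can be used only by merging its two cells.

Let $T$ and $T'$ be two probes used consecutively in this phase. When $T$ is used, $\mu>2\delta$, so the sea is its only neighbor by Lemma A.3(i). The resulting region has key
$$g_T=y_j-w_j/2+o(1)\le134.5\,\eta+o(1).$$
By (6), absorbing $T$ is cheaper than using $T'$. Thus the sea absorbs $T$ first, and at that moment $h_\Gamma\ge y_j-o(1)>t_j$.

When $T'$ is used, we have $\mu\ge w_j-2/s$, and the state is not clear to $t_{j+1}$. Lemma A.2(ii) gives
$$h_\Gamma\le t_{j+1}-w_j+o(1)<t_j-\delta .$$
Between these two moments, the sea must have absorbed a region $R$ with $|z_R|<t_j$. By Lemma A.4(ii), $R$ lies in a nonsimple pocket of the first state of the phase.

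Each such absorption removes at least one cell from these pockets. By Lemma A.4(i), the number of probes used in the phase is at most
$$1+m^{1-6J(t_j)+o(1)}<m^{1-5.2J(t_j)}\le|\mathcal T_j|.$$
This completes the induction.

*After $t_{202}$ is passed.* Let $j\ge202$ be the largest index such that $t_j<a$ and the run has passed $t_j$. Take a one-cell interior probe with value $t_j-\eta/2$.

This probe cannot be a singleton in a state clear to $t_j$. Otherwise it would lie in a pocket whose other regions are calm by (F). No region of that pocket would then have key at least $t_j$.

By Lemma A.3(ii), the probe has therefore been absorbed from a state clear to $t_{j-1}$. Since $J(t_{j-1})>1/6$, Lemma A.4 shows that the current state satisfies $h_\Gamma\ge t_{j-1}-\delta$.

Either $t_{j+1}$ has not been passed, or $t_{j+1}\ge a$. In both cases some neighbor of the sea has key at most $t_{j+1}+o(1)$. By (6), $\mu\le2\eta+o(1)$. ∎

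**Lemma C.2.** *In every state of a run, each region $R$ containing a border cell satisfies*
$$z_R+h_R\le a+o(1). \tag{9}$$
*If the state has at least two regions, then also*
$$z_R+h_R+\mu\le a+o(1). \tag{10}$$

*Proof.* Write $k=|R|$. For $k=1$, inequality (8) gives $z_R\le a/\sqrt2+o(1)$, which proves (9). For $k=2$, it gives $z_R\le a/2+o(1)$. In this case $h_R$ is the cost of the merge that formed $R$, so $h_R\le0.29a$.

For $k\ge3$, let $R$ have been formed from parts of sizes $k_1,k_2$ and deviations $x_1,x_2$. If $k>2M$, both $R$ and its larger part are calm, and (9) follows. Otherwise (8) yields
$$kz_R^2+\frac{k_1k_2}{k}h_R^2=k_1x_1^2+k_2x_2^2\le\frac{a^2}2+o(1).$$
By the Cauchy–Schwarz inequality,
$$(z_R+h_R)^2\le\Big(\frac1k+\frac1{k_1}+\frac1{k_2}\Big)\frac{a^2}2+o(1)\le\frac{11}{12}a^2+o(1).$$
This completes the proof of (9).

For (10), we may assume that $\mu>2\delta$. Then there is a sea, and its neighbors are wild. For every neighbor $R'$ of $R$,
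$$h_R+\mu\le|z_R-z_{R'}|. \tag{11}$$
If $R$ is the sea, (11) proves the claim. Otherwise $R$ lies in a pocket $P$, to which (8) applies. We distinguish four cases.

- If $k=1$, Proposition C.1 gives $z_R+\mu\le(1/\sqrt2+0.29)a+o(1)<a$.

- If $k\ge2$ and $R$ is adjacent to the sea, (11) and (8) give $z_R+h_R+\mu\le2|z_R|+\delta\le a+o(1)$.

- If $k=2$ and $R$ is not adjacent to the sea, $P$ has at least four rim cells by (7). They lie in regions with absolute deviation at least $\mu-\delta$. Thus $2z_R^2+4(\mu-\delta)^2\le a^2/2+o(1)$, which implies $z_R+\mu\le\sqrt{3/8}\,a+o(1)$. Adding $h_R\le0.29a$ proves the claim.

- If $k\ge3$ and $R$ is not adjacent to the sea, the rays used for (7) show that at least four cells of $P\setminus R$ are adjacent to $R$. Let $y$ be the smallest absolute deviation of a neighbor of $R$. Then $3z_R^2+4y^2\le a^2/2+o(1)$. By (11),
$$z_R+h_R+\mu\le2|z_R|+y\le\sqrt{19/24}\,a+o(1).$$

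In each case (10) holds. ∎

*Proof of Theorem 4.1(ii).* Suppose that no merge across the classes has occurred and that at least three regions remain. Some class then contains at least two regions. Let $\mu$ be the minimum cost within that class.

Consider an adjacent pair $R,S$ from different classes, with $R$ in the chosen class. Both regions contain border cells. Applying (10) to $R$ and (9) to $S$, we obtain
$$\kappa(R,S)\ge D-(z_R+h_R)-(z_S+h_S)\ge\mu+D-2a-o(1)>\mu .$$
Hence the next merge also lies within a class, and the assertion follows by induction. ∎

## Appendix D. Threshold of the memoryless algorithm

Lemma A.2 and (F) remain valid when all heterogeneities are zero.

*Proof of Theorem 4.2.* We have $c^*/c_0=\min\{2,\,4K(D/3)/K(D/2)\}$, which is at least $16/9$ by (2).

Let $c<c_0$, and suppose that some execution is correct. Then $J(D/2)<1/2$ or $J(D/3)<1/4$.

If $J(D/2)<1/2$, take a one-cell probe at the interface with value $y\in(D/2,D)$ and $J(y)<1/2$. By (F), its first merge costs at least $y-2\delta$. Merging it with an adjacent region of the other class costs at most $D-y+2\delta$, which is smaller.

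If $J(D/3)<1/4$, take a two-cell probe across the interface with both values equal to $y\in(D/3,D/2)$, where $J(y)<1/4$. The first merge involving either cell costs at least $y-2\delta$. Merging the two cells costs at most $D-2y+2\delta$, which is again smaller. Both cases contradict minimality.

Now let $c>c_0$. For $0<u\le1$, define $\beta_u>0$ by $J(\beta_u)=u$. The assumption and the inequality $J(D)\ge2J(D/2)>1$ give
$$\beta_1<D,\qquad 2\beta_{1/2}<D,\qquad 3\beta_{1/4}<D .$$

Consider a state with at least three regions, reached without merging across the classes. Let $\mu$ be the minimum cost within either class, and let $R,S$ be adjacent regions from different classes. It suffices to prove that $z_R+z_S+\mu<D$.

Each of $R,S$ is calm or is a small set containing a border cell. Hence $z_R,z_S\le\beta_{1/2}+o(1)$, which settles the case $\mu\le2\delta$.

If $\mu>2\delta$, both classes have seas, and every neighbor of a sea within its class has absolute deviation at least $\mu-\delta$. There are three cases.

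- If $R$ and $S$ are both seas, the sum $z_R+z_S+\mu$ is at most $\beta_1+o(1)$.

- If only $S$ is a sea, all regions in the pocket of $R$ have absolute deviation at most $\beta_{1/2}+o(1)$. One of them is adjacent to the sea of its class, so the sum is at most $2\beta_{1/2}+o(1)$.

- If neither is a sea, the union of their pockets is a small set containing a border cell. By Lemma A.1(ii) and convexity, any two or three distinct regions in it have mean absolute deviation at most $\beta_{1/4}+o(1)$. If both $R$ and $S$ are adjacent to their seas, then $\mu\le(|z_R|+|z_S|)/2+\delta$. Otherwise $\mu\le|z_{R'}|+\delta$ for a third region $R'$ in these pockets. Either way, the sum is at most $3\beta_{1/4}+o(1)$.

Thus every merge lies within a class, and the execution is correct. ∎
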